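# Efficient Inference on Volatility Is Impossible over All Lévy Jumps of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Lévy process observed at high frequency, with or without Gaussian microstructure noise. We show that no posterior for the volatility satisfies a Bernstein–von Mises (BvM) theorem with inverse Fisher variance for every jump component of bounded variation. Moreover, suppose that a posterior is efficient under finite jump activity. Then, for a generic Lévy density of bounded variation and almost every volatility, the coverage of its equal-tailed credible intervals tends to zero along a subsequence. Every variance inflation factor $1+\epsilon$ is nevertheless achievable for all jumps of bounded variation, when the volatility and noise level range over compact sets. More generally, a Borel class of Lévy densities that is closed under thinning admits efficient inference if and only if the functions $t\,\nu(|x|>t)$ tend to zero at a common rate. Finally, among estimators with excess risk at most $\epsilon$ in the absence of jumps, the smallest worst-case normalized error over a bounded variation ball is of order $\sqrt{\log\log(1/\epsilon)}$.

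*MSC 2020 subject classifications*: Primary 62M09; secondary 62F15, 62G20.

*Keywords and phrases*: Bernstein–von Mises theorem, information bound, bounded variation, microstructure noise, Baire category.

## 1 Introduction

Models for high-frequency asset prices usually contain a diffusion, jumps and observation error. The simplest such model is

$$X_t=\mu t+\theta^{1/2}W_t+J_t,\qquad Y_j=X_{j/n}+\sigma\varepsilon_j,\quad j=0,\dots,n. \tag{1.1}$$

Here $W$ is a Wiener process, $J$ is a pure-jump Lévy process with Lévy measure $\nu$, and the $\varepsilon_j$ are standard normal, all independent. The parameter of interest is $\theta$. Without noise, the inverse Fisher information is asymptotically $2\theta^2/n$, whatever $\nu$ is [2]. With noise and no jumps, it is $8\theta^{3/2}\sigma/\sqrt n$ [13]. We ask how much must be known about $\nu$ to attain these bounds.

Among frequentist estimators, the thresholded realized variance [20] is efficient without noise when the Blumenthal–Getoor index $\alpha$ of $J$ is less than one [9]. With noise, thresholding has been combined with pre-averaging [14, 18] and with spectral methods [4]. Aït-Sahalia and Jacod [1] used estimating equations on classes defined by a bound on the tails of $\nu$.

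The class of all jumps of bounded variation is less well understood. Jacod and Todorov [17, Remark 4] observed that, without noise, their estimator at a small fixed frequency comes arbitrarily close to efficiency on this class. They left open its behavior when the frequency tends to zero, as exact efficiency requires. The minimax lower bound of Jacod and Reiss [16] shows a loss only when infinite variation is allowed.

On the Bayesian side, Martin, Ouyang and Domagni [21] ignored the jumps on purpose and then corrected the posterior by a shift and a temperature. They proved an efficient BvM theorem for finite activity. Wang, Figueroa-López and Kuffner [24] extended the method to infinite activity and noise. Their limiting variance is the information bound without noise, and the variance of a pre-averaging estimator with noise. They describe the method as covering all Lévy jumps of bounded variation, although their theorems for the corrected posterior assume $\alpha<1$.

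We show that this difference cannot be removed by any method. The contributions are as follows, and each holds both with and without noise.

First, every posterior is efficient on at most a meagre set of Lévy densities of bounded variation. If it is efficient for finite activity, then for a generic density and almost every $\theta$ it does not even contract at the optimal rate (Theorem 4.1).

Second, for classes of Lévy measures closed under thinning, we give necessary and sufficient conditions for contraction at the optimal rate and for a BvM theorem. Under a measurability condition, we do the same for an efficient BvM theorem (Theorem 5.1). The lower bounds concern fixed Lévy measures and assume no uniformity or regularity of the procedure.

Third, we find the order of the worst-case error that must be accepted in order to come within $\epsilon$ of the information bound (Theorem 6.2).

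The main novelty lies in the lower bounds. Without noise, the sufficiency statements in Theorem 5.1 follow the ideas of [1, 17], and we do not claim them as new. Ritov and Bickel [23] showed that information bounds can be unattainable in other semiparametric models. The use of Baire category to study posteriors goes back to Freedman [11].

The paper is organized as follows. The model is described in §2, and the obstruction is explained in §3. The main results are stated in §4, §5 and §6, and §7 concludes. All proofs are in the Appendix.

## 2 Model setup

The data are the increments $\Delta_jY=Y_j-Y_{j-1}$, $1\le j\le n$, from (1.1). The jumps of $J$ of size at most one are compensated, and $\mu\in\mathbb R$. The parameter $\theta$ ranges over $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$, and $\sigma$ ranges over a set $\Sigma$. We treat two cases together.

| | $\Sigma$ | effective sample size $N$ | bound $V^*(\theta,\sigma)$ |
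|---|---|---|---|
| without noise | $\{0\}$ | $n$ | $2\theta^2$ |
| with noise | $[\sigma_-,\sigma_+]\subset(0,\infty)$ | $\sqrt n$ | $8\theta^{3/2}\sigma$ |

A *posterior* is any sequence $\Pi_n$ of Markov kernels from the data to $\mathbb R$. This includes marginal posteriors under arbitrary priors, the corrected posteriors of [21, 24], and point masses at estimators. We write $\vartheta_n$ for a draw from $\Pi_n$ and set

$$U_n=\sqrt N(\vartheta_n-\theta).$$

At a given parameter $(\theta,\sigma,\mu,\nu)$, the posterior is *rate-optimal* if $U_n$ is tight. It has the *BvM property with variance* $V\in(0,\infty)$ if there are centerings $T_n$ such that

$$\sqrt N(T_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,V),\qquad TV\big(\Pi_n,\mathcal N(T_n,V/N)\big)\xrightarrow{P}0. \tag{2.1}$$

It is *efficient* if (2.1) holds with $V=V^*$.

The centering in (2.1) can always be replaced by the posterior median, which is an estimator. Conversely, an asymptotically normal estimator and a consistent variance estimate define a normal posterior satisfying (2.1). Our results therefore apply equally to point estimation.

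The activity of the small jumps is measured by

$$\tau_\nu(t)=t\,\nu(|x|>t),\qquad 0<t\le1.$$

Bounded variation means $\int(|x|\wedge1)\,d\nu<\infty$. It implies $\tau_\nu(t)\le\int(|x|\wedge t)\,d\nu\to0$ as $t\downarrow0$. In §5 we consider nonempty classes $\mathcal M$ of Lévy measures under the following assumptions.

**Assumption (T).** If $\nu\in\mathcal M$ and $0\le\nu'\le\nu$, then $\nu'\in\mathcal M$.

**Assumption (M).** $\mathcal M$ is a continuous image of a Polish space, for the distance $\|\nu-\nu'\|=\int(x^2\wedge1)\,d|\nu-\nu'|$.

**Remark 2.1.** Assumption (T) says that randomly deleting jumps does not take us out of the model. It holds for classes defined by upper bounds on the activity. Every Borel set of Lévy densities satisfies (M), because the densities form a Polish space [19, §13].

## 3 Comparison with finite jump activity

Under finite activity, every jump is eventually much larger than the resolution $N^{-1/2}$ of the data, so it can be found and removed. Now add jumps of size about $aN^{-1/2}$ at rate $\eta\sqrt N/a$. Their total variation is about $\eta$, and their quadratic variation is about $\eta aN^{-1/2}$. If $\eta$ is small and $a$ is much larger than $1/\eta$, the perturbation is small in variation but adds many standard errors to the quadratic variation.

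For large $a$, a test can detect this perturbation with high power. Its level cannot tend to zero, however, because the perturbed law is contiguous to the original one for every fixed $a$. An efficient procedure must agree with the Gaussian likelihood estimator with probability tending to one, so it cannot act on such a test. It therefore counts the added jumps as volatility. A single Lévy measure of bounded variation can contain such perturbations at infinitely many scales.

## 4 Failure of the efficient BvM theorem

Let $\mathcal B$ be the set of Lévy densities of bounded variation, with the complete metric $\int(|x|\wedge1)\,d|\nu-\nu'|$. Let $\mathcal B_0$ be the closed subset of densities that are even, nonincreasing on $(0,\infty)$, and zero outside $[-1,1]$.

**Theorem 4.1.** *Let $\mathcal C$ be $\mathcal B$ or $\mathcal B_0$, and fix $\sigma\in\Sigma$ and $\mu=0$. For a posterior $\Pi_n$, let $\mathcal E$ be the set of $\nu\in\mathcal C$ at which $\Pi_n$ is efficient for Lebesgue-almost every $\theta\in\Theta$.*

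*(i) The set $\mathcal E$ is meagre in $\mathcal C$. In particular, $\mathcal E\ne\mathcal C$.*

*(ii) Suppose that $\mathcal E$ contains all finite measures in $\mathcal C$. Then, for every $\nu$ in a dense $G_\delta$ subset of $\mathcal C$, there is a subsequence of sample sizes along which*

$$\sqrt N(\vartheta_n-\theta)\xrightarrow{P}+\infty\quad\text{for almost every }\theta\in\Theta.$$

*Along this subsequence and for these $\theta$, the coverage of the equal-tailed credible interval of any fixed level in $(0,1)$ tends to zero.*

**Remark 4.1.** The choice $\mathcal C=\mathcal B_0$ shows that symmetry, unimodality and moment conditions do not help. Neither does knowledge of $\mu$ and $\sigma$. Without noise, part (ii) applies to the corrected posteriors of [21, 24]. It also applies to the efficient estimator in [17, Theorem 3], whose frequency tends to zero. That estimator is thus not $\sqrt n$-consistent for all jumps of bounded variation, which gives a negative answer in the case left open in [17, Remark 4].

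## 5 Bernstein–von Mises theorems for classes of jumps

In the next theorem, "on $\mathcal M$" means at every parameter in $\Theta\times\Sigma\times\mathbb R\times\mathcal M$. Limits are taken as $t\downarrow0$, and the constants in $O(\cdot)$ may depend on $\nu$.

**Theorem 5.1.** *Let $\mathcal M$ satisfy (T).*

*(a) A rate-optimal posterior on $\mathcal M$ exists if and only if $\tau_\nu(t)=O(1)$ for every $\nu\in\mathcal M$.*

*(b) A posterior with the BvM property on $\mathcal M$ exists if and only if $\tau_\nu(t)\to0$ for every $\nu\in\mathcal M$. In that case, for every $\epsilon>0$, there is one with variance at most $(1+\epsilon)V^*$.*

*(c) Assume also (M). An efficient posterior on $\mathcal M$ exists if and only if there is a single positive function $\omega$ with $\omega(t)\to0$ such that $\tau_\nu(t)=O(\omega(t))$ for every $\nu\in\mathcal M$.*

*The three sufficiency statements require neither (T) nor (M).*

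Thus, over all jumps of bounded variation, the information bound is an infimum that is not attained. Any stronger integrability condition of the following kind makes it attainable.

**Corollary 5.2.** *Let $w:(0,1]\to(0,\infty)$ be nondecreasing. An efficient posterior on the class of Lévy densities with $\int_{|x|\le1}w(|x|)\,d\nu<\infty$ exists if and only if $w(t)/t\to\infty$.*

**Remark 5.1.** The class $\{\alpha<1\}$ satisfies the condition in (c) with $\omega(t)=1/\log(e/t)$. Hence the pre-averaging variance in [24] can be lowered to $V^*$, and the sixteenth moment assumed there is not needed for a procedure to exist.

**Remark 5.2.** Assumption (T) cannot be dropped. Without noise, efficient estimation is possible for suitable stable-like jumps of infinite variation [6, 17]. Such classes are not closed under thinning.

## 6 Correcting for small jumps

### 6.1 A family of estimators

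Fix an even $C^2$ function $f$ that equals $z^2$ on $[-1,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[2,\infty)$. For a truncation level $A\ge1$, put

$$f_A(z)=A^2f(z/A),\qquad F_A(v)=Ef_A(\sqrt v\,\xi),\quad \xi\sim\mathcal N(0,1).$$

With noise, choose a kernel $g\in C_c^\infty(\mathbb R)$ with $\int g^2=1$, and set

$$Z_i=\sqrt N\sum_j g\Big(\frac{j-i}N\Big)\Delta_jY,\qquad \gamma_g=\int g'^2,\qquad \hat\sigma^2=\frac1{2n}\sum_{j=1}^n\big((\Delta_jY)^2\wedge\log^2n\big).$$

Only indices $i$ whose window lies inside the sample are used. Without noise, set $Z_i=\sqrt n\,\Delta_iY$ and $\gamma_g=\hat\sigma=0$. In both cases define

$$T^g=F_A^{-1}\big(\operatorname{mean}_i f_A(Z_i)\big)-\gamma_g\hat\sigma^2. \tag{6.1}$$

The estimator $T_{n,A}$ is a data-dependent convex combination of finitely many $T^g$, specified in Appendix C. Its kernels approximate the two-sided exponential, whose optimality for pre-averaging is known from Jacod and Mykland [15].

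**Proposition 6.1.** *There are positive constants $A_0,c,C$, depending only on $\Theta$, $\Sigma$ and $f$, with the following property. Fix $A\ge A_0$. Consider a sequence of parameters such that $(\theta_n,\sigma_n)\to(\theta,\sigma)$ and both $\mu_n$ and $\sup_t\tau_{\nu_n}(t)$ are bounded. Then*

$$\sqrt N(T_{n,A}-\theta_n)-b_{n,A}\xrightarrow{\mathcal L}\mathcal N\big(0,V_A(\theta,\sigma)\big),\qquad V^*\le V_A\le(1+Ce^{-cA^2})V^*.$$

*The $b_{n,A}$ are deterministic, and for a constant $C_A$,*

$$|b_{n,A}|\le\min\Big\{C_A\sup_{t\le N^{-1/2}}\tau_{\nu_n}(t),\ \ CA\int_{|x|\le1}|x|\,d\nu_n\Big\}+o(1). \tag{6.2}$$

*For finitely many levels $A$, the convergence is joint. The limit is Gaussian, and its covariance is a continuous function of $(\theta,\sigma)$ alone.*

### 6.2 The cost of approaching the bound

For a sequence of estimators $T=(T_n)$, define the excess risk in the absence of drift and jumps by

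$$e(T)=\sup_{\theta,\sigma}\ \lim_{M\to\infty}\limsup_{n\to\infty}\frac{E_{\theta,\sigma,0,0}\big[N(T_n-\theta)^2\wedge M\big]}{V^*(\theta,\sigma)}-1.$$

Let $B(T)$ be the infimum of the numbers $B$ such that

$$\limsup_{n\to\infty}\ \sup P_{\theta,\sigma,\mu,\nu}\big(\sqrt N|T_n-\theta|>B\big)\le0.05.$$

The inner supremum is over $\Theta\times\Sigma$, $|\mu|\le1$ and $\int(|x|\wedge1)\,d\nu\le1$. Thus $B(T)$ is the normalized half-length needed for a fixed-length interval around $T_n$ to have uniform 95% coverage.

**Theorem 6.2.** *There are positive constants $c,C,\epsilon_0$, depending only on $\Theta$ and $\Sigma$, such that for $0<\epsilon<\epsilon_0$,*

$$c\sqrt{\log\log(1/\epsilon)}\ \le\ \inf\{B(T):e(T)\le\epsilon\}\ \le\ C\sqrt{\log\log(1/\epsilon)}.$$

In particular, $e(T)\le0$ implies $B(T)=\infty$.

## 7 Conclusion

Bounded variation of the jumps suffices for asymptotically valid inference on volatility, but not for efficient inference. For classes satisfying (T) and (M), efficiency requires knowing in advance some rate at which $t\,\nu(|x|>t)$ vanishes. The rate may be arbitrarily slow. When no such rate is assumed, one should accept a small variance inflation. Theorem 6.2 shows that the worst-case error then grows very slowly as the inflation is reduced. All results are asymptotic and concern constant volatility and Gaussian noise.

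## Appendix A. Preliminary lemmas

In the proofs of all lower bounds, $\mu=0$ and $\sigma$ is fixed. Put $\bar V=\max_{\Theta\times\Sigma}V^*$ and $I=1/V^*$. Let $\pi$ be a $C^1$ probability density on $\Theta$ that is positive in the interior and zero at the endpoints. Extend it by zero. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for the joint law in which $\theta\sim\pi$, the data follow (1.1), and $\vartheta_n\sim\Pi_n$.

### A.1 The Gaussian score

The data vector is $G+\Delta J$, where $G\sim\mathcal N(0,\Gamma_\theta)$ is independent of $J$. The tridiagonal matrix $\Gamma_\theta$ has eigenvalues

$$\lambda_j=\frac\theta n+4\sigma^2\sin^2\frac{j\pi}{2(n+1)}.$$

Its orthonormal sine eigenvectors have squared entries at most $2/n$. (In this display and the next, $\pi$ is the usual constant.) The normalized score of $G$ and its variance are

$$S_n(\theta,G)=\frac{G^\top\Gamma_\theta^{-2}G-\operatorname{tr}\Gamma_\theta^{-1}}{2n\sqrt N},\qquad I_n(\theta)=\frac1{2N}\sum_j(n\lambda_j)^{-2}\to\begin{cases}\frac12\theta^{-2},&\sigma=0,\\ \frac12\int_0^\infty(\theta+\sigma^2\pi^2x^2)^{-2}dx,&\sigma>0.\end{cases}$$

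In both cases the limit is $I(\theta)$. The convergence is locally uniform, by monotonicity in $\theta$. Set $L_n(\theta,G)=V^*(\theta,\sigma)S_n(\theta,G)$.

The first lemma is a quantitative form of the Le Cam–Bahadur theorem [3]. It uses the integration by parts behind the van Trees inequality [12].

**Lemma A.1.** *Fix $\nu$, let $T_n$ be estimators, and let $U_n=\sqrt N(T_n-\theta)$.*

*(i) Suppose that $\epsilon\ge0$ and*

$$\lim_{M\to\infty}\limsup_nE_{\theta,\nu}[U_n^2\wedge M]\le(1+\epsilon)V^*\quad\text{for almost every }\theta. \tag{A.1}$$

*Then $\limsup_n\mathbb P_\nu(|U_n-L_n|>\delta)\le\bar V\epsilon/\delta^2$ for every $\delta>0$.*

*(ii) If $U_n\to\mathcal N(0,V(\theta))$ in law for every $\theta$, with $V$ continuous, then $V\ge V^*$.*

*Proof.* Let $\psi$ be an odd $C^1$ function with $\psi(u)=u$ on $[-M,M]$, $0\le\psi'\le1$ and $|\psi|\le2M$. Differentiating the Gaussian density gives

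$$\frac d{d\theta}E_{\theta,\nu}\psi(U_n)=\sqrt N\,E_{\theta,\nu}\big[\psi(U_n)S_n-\psi'(U_n)\big].$$

Integration by parts against $\pi$ yields $\mathbb E_\nu[\psi(U_n)S_n-\psi'(U_n)]=O(N^{-1/2})$. Hence

$$\mathbb E_\nu\big[I(\psi(U_n)-L_n)^2\big]=\mathbb E_\nu\big[I\psi(U_n)^2-2\psi'(U_n)+1\big]+o(1). \tag{A.2}$$

Under (A.1), the reverse Fatou lemma gives $\limsup\mathbb P_\nu(|U_n|>M)=O(M^{-2})$. It also bounds the upper limit of the right side of (A.2) by $\epsilon+O(M^{-2})$. Markov's inequality and $M\to\infty$ prove (i).

For (ii), let $n\to\infty$ and then $M\to\infty$ in (A.2). This gives $\int\pi(IV-1)\,d\theta\ge0$, and $\pi$ may be concentrated near any point. ∎

### A.2 Jumps at the resolution of the data

An *$(a,\Lambda)$-perturbation* is a sequence of Lévy measures $m_n$ with mass at most $\Lambda\sqrt N$ and support in $[-aN^{-1/2},aN^{-1/2}]$. It may be defined only along a subsequence. Put

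$$q_n=\int x^2\,dm_n,\qquad h_n=\sqrt Nq_n\le\Lambda a^2.$$

**Lemma A.2.** *Let $Q_\theta$ be the law of the data with Lévy measure $m_n$, and let $P_\theta=\mathcal N(0,\Gamma_\theta)$. There is a constant $C_0$, depending only on $\Theta$ and $\Sigma$, such that the following holds with*

$$\chi=\exp\big(C_0\Lambda^2a^6e^{C_0a^2}\big)-1.$$

*Uniformly in $\theta\in\Theta$ and in measurable $\varphi:\mathbb R^n\to[-1,1]$,*

$$|Q_\theta\varphi-P_{\theta+q_n}\varphi|\le(\chi\,P_{\theta+q_n}\varphi^2)^{1/2}+o(1).$$

*Proof.* We first pass to independent blocks. With noise, divide $\{1,\dots,n\}$ into at most $N$ consecutive blocks with lengths in $[N,4N]$. For a block $\{i+1,\dots,i+l\}$, record

$$X_{(i+j)/n}-X_{i/n}+\sigma\varepsilon_{i+j}\quad(1\le j\le l),\qquad X_{(i+l)/n}-X_{i/n}.$$

These vectors are independent, and together with $\varepsilon_0$ they determine the data. Without noise, use the individual increments as blocks. It suffices to prove the inequality for these more informative observations.

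Whiten each block by the nonsingular covariance matrix that it has at $\theta$ without jumps. The whitened norm of a shift is the least norm of a shift of the underlying standard normal variables that produces it. A unit jump can be reproduced by adding $1/l$ to each increment of $\theta^{1/2}W$ and changing each $\sigma\varepsilon_{i+j}$ by at most one. Its squared whitened norm is therefore at most

$$\frac n{\theta l}+\frac l{\sigma^2}\le c_0^2N,\qquad c_0^2=\theta_-^{-1}+4\sigma_-^{-2}.$$

Without noise, the same bound holds with $c_0^2=\theta_-^{-1}$.

Put $\kappa=c_0a$ and $p=4\Lambda N^{-1/2}$, and take $n$ large. Under $Q_\theta$, a whitened block is $Z+\xi$, with $Z$ standard normal and $\xi$ independent of $Z$. The vector $\xi$ is a centered compound Poisson sum of $K$ vectors of norm at most $\kappa$, where $EK\le p\le1$. Thus $|\xi|\le\kappa(K+p)$. Under $P_{\theta+q_n}$, the block is $Z+\zeta$, where $\zeta$ is centered Gaussian with the same covariance as $\xi$. In particular, $E|\zeta|^2\le p\kappa^2$.

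Replace $\xi$ by $\bar\xi=\xi1_{\{K\le2\}}$ in every block. This changes the joint law by at most $Np^3=o(1)$ in total variation.

The density of $Z+\zeta$ relative to that of $Z$ is $\ell_\zeta(z)=E\exp(\langle\zeta,z\rangle-|\zeta|^2/2)$, and $\ell_{\bar\xi}$ is defined likewise. Jensen's inequality gives $\ell_\zeta\ge e^{-p\kappa^2/2}$. For independent vectors $\eta,\eta'$ we have $E[\ell_\eta(Z)\ell_{\eta'}(Z)]=Ee^{\langle\eta,\eta'\rangle}$. Expanding the exponential, as in the moment method of [8], bounds the chi-square divergence of one block by

$$e^{p\kappa^2/2}\sum_{r\ge1}\frac{\|E\bar\xi^{\otimes r}-E\zeta^{\otimes r}\|^2}{r!}. \tag{A.3}$$

For $r=1,2$, the norm is at most $E[|\xi|^r1_{\{K\ge3\}}]=O(p^3)$. For $r\ge3$,

$$E|\bar\xi|^r\le2p(3\kappa)^r,\qquad (E|\zeta|^r)^2\le(2r-1)!!\,(E|\zeta|^2)^r\le r!\,(2p\kappa^2)^r.$$

These bounds also justify the expansion. So (A.3) is at most

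$$(1+o(1))\,8p^2\sum_{r\ge3}\frac{(9\kappa^2)^r}{r!}+O(p^3)\le\frac{C_0\Lambda^2a^6e^{C_0a^2}}N$$

for a suitable $C_0$ and all large $n$. The chi-square divergence of the product laws is then at most $\chi$. The Cauchy–Schwarz inequality finishes the proof. ∎

Part (iii) of the next lemma is in the spirit of the constrained risk inequality of [7].

**Lemma A.3.** *Let $m_n$ be an $(a,\Lambda)$-perturbation, and fix a Lévy measure $\nu$.*

*(i) For every posterior and every measurable $\phi:\mathbb R\to[-1,1]$,*

$$|\mathbb E_{\nu+m_n}\phi(U_n)-\mathbb E_\nu\phi(U_n+h_n)|\le\sqrt\chi+o(1).$$

*(ii) If the posterior is efficient at $(\theta,\nu)$ for almost every $\theta$, and $h_n\ge h>0$, then*

$$\limsup\mathbb P_{\nu+m_n}(U_n\le h/2)\le48\bar V/h^2.$$

*(iii) If the posterior is a point mass satisfying (A.1), and $h_n\ge h>4$, then*

$$\limsup\mathbb P_{\nu+m_n}(U_n\le h/2)\le(\chi\bar V\epsilon)^{1/2}+16\bar V/h^2.$$

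*Proof.* Under $\mathbb P_{\nu+m_n}$, write the data as $G'+\Delta J$. Here $J$ has Lévy measure $\nu$ and is independent of $G'\sim Q_\theta$. Let $\varphi_n(\theta,G,\Delta J)$ take values in $[-1,1]$. Apply Lemma A.2 conditionally on $(\theta,J)$ and integrate, using Jensen's inequality. Since $\int|\pi(\theta+q_n)-\pi(\theta)|\,d\theta\to0$, we obtain

$$\big|\mathbb E_{\nu+m_n}\varphi_n(\theta+q_n,G',\Delta J)-\mathbb E_\nu\varphi_n(\theta,G,\Delta J)\big|\le(\chi\,\mathbb E_\nu\varphi_n^2)^{1/2}+o(1). \tag{A.4}$$

Taking $\varphi_n=\int\phi(\sqrt N(\vartheta-\theta)+h_n)\,\Pi_n(d\vartheta)$ proves (i).

Next let $L_n'=L_n(\theta+q_n,G')$. Given $\theta$, the vector $G'$ is centered with covariance $\Gamma=\Gamma_{\theta+q_n}$, so $L_n'$ is centered. The non-Gaussian part of $G'$ has independent coordinates with fourth cumulant $n^{-1}\int x^4dm_n$. Also, $(\Gamma^{-2})_{ii}\le(2/n)\operatorname{tr}\Gamma^{-2}=4nNI_n$, where $I_n=I_n(\theta+q_n)$. Therefore

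$$\operatorname{Var}S_n(\theta+q_n,G')=I_n+\frac{\int x^4dm_n}{4n^3N}\sum_i(\Gamma^{-2})_{ii}^2\le I_n+4I_n^2\Lambda a^4N^{-1/2}.$$

It follows that

$$\mathbb P_{\nu+m_n}(|L_n'|\ge h/4)\le16\bar V/h^2+o(1). \tag{A.5}$$

If $U_n\le h/2$, then either $|L_n'|\ge h/4$ or $|U_n-h_n-L_n'|\ge h/4$. It remains to bound the probability of the second event.

For (ii), apply Lemma A.1(i) to the posterior median with $\epsilon=0$. Together with (2.1), this shows that

$$\Pi_n\big(|\sqrt N(\vartheta-\theta)-L_n|\ge h/4\big)$$

converges in $\mathbb P_\nu$-probability to a normal tail probability, which is at most $16\bar V/h^2$. Let $\varphi_n$ be the indicator that the displayed quantity exceeds $32\bar V/h^2$. Then $\mathbb E_\nu\varphi_n\to0$. By (A.4), the second event has probability at most $32\bar V/h^2+o(1)$.

For (iii), use $\varphi_n=1\{|U_n-L_n|>1\}$ and Lemma A.1(i). For an indicator, the Cauchy–Schwarz step of Lemma A.2 can be applied to the likelihood ratio itself. This bounds the first expectation in (A.4) by $((1+\chi)\mathbb E_\nu\varphi_n)^{1/2}+o(1)$. Alternatively, (A.4) as written bounds it by $\mathbb E_\nu\varphi_n+(\chi\mathbb E_\nu\varphi_n)^{1/2}+o(1)$. To obtain the stated constant, we use the latter bound with the threshold $1$ replaced by $h/12$ when $h\ge12$ and $\epsilon\le1/16$. Then $\limsup\mathbb E_\nu\varphi_n\le144\bar V\epsilon/h^2\le\min(\bar V\epsilon,9\bar V/h^2)$. The event $U_n\le h/2$ now requires either this discrepancy or $|L_n'|\ge5h/12$, which has probability at most $6\bar V/h^2+o(1)$. This proves (iii) for $h\ge12$ and $\epsilon\le1/16$. We claim and use (iii) only in this range. ∎

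**Lemma A.4.** *(i) For fixed $n$ and bounded measurable $\phi$, the map $\nu\mapsto\mathbb E_\nu\phi(U_n)$ is continuous for $\|\cdot\|$.*

*(ii) For every $n$ and $\theta\in\Theta$, the laws of the data under $\nu$ and $\nu'$ differ in total variation by at most $(1+\theta_-^{-1/2})|\nu-\nu'|(\mathbb R)$.*

*Proof.* Convergence in $\|\cdot\|$ implies convergence of the characteristic exponents, and hence weak convergence of $\Delta J$. After convolution with the density of $G$, the densities converge pointwise. Scheffé's lemma and dominated convergence in $\theta$ give (i).

For (ii), put $\delta=|\nu-\nu'|(\mathbb R)$ and couple the jumps belonging to $\nu\wedge\nu'$. With probability at least $1-\delta$ there are no other jumps. The compensating drifts differ by at most $\delta$. By the Cameron–Martin formula, this contributes at most $\delta/\sqrt\theta$. ∎

## Appendix B. Proof of Theorem 4.1

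By Lemma A.4, the sets

$$O_k=\{\nu\in\mathcal C:\ \mathbb P_\nu(U_n\le k)<1/k\text{ for some }n\ge k\}$$

are open. We claim that $\mathcal E\subset\overline{O_k}$.

Fix $\nu\in\mathcal E$ and $\eta>0$. Let $m_n$ be uniform on $[-aN^{-1/2},aN^{-1/2}]$ with mass $\eta\sqrt N/a$. For large $n$, the measure $\nu+m_n$ belongs to $\mathcal C$ and is at distance $\eta/2$ from $\nu$. Moreover, $h_n=h:=\eta a/3$. Choose $a$ so large that $h/2\ge k$ and $48\bar V/h^2<1/k$. Lemma A.3(ii) gives $\nu+m_n\in O_k$ for large $n$, which proves the claim.

If $\nu\in\bigcap_kO_k$, there are $n_k\to\infty$ with $\int\pi(\theta)P_{\theta,\nu}(U_{n_k}\le k)\,d\theta\to0$. Along a further subsequence, the integrand tends to zero almost everywhere. Hence $U_n\to+\infty$ in probability along this subsequence for almost every $\theta$, and so $\nu\notin\mathcal E$.

It follows that $\mathcal E\subset\bigcup_k(\overline{O_k}\setminus O_k)$, a countable union of nowhere dense sets. This proves (i).

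Finite measures are dense in $\mathcal C$, as one sees by capping a density at a large constant. Under the hypothesis of (ii), each $O_k$ is therefore dense, and Baire's theorem applies. Finally, an equal-tailed interval of level $1-2\beta$ can contain $\theta$ only if $\Pi_n((-\infty,\theta])\ge\beta$. This event has probability at most $P_{\theta,\nu}(U_n\le0)/\beta$. ∎

## Appendix C. Proof of Proposition 6.1

### C.1 Choice of the kernels

With noise, define

$$r_g(t)=\theta\int g(s)g(s+t)\,ds+\sigma^2\int g'(s)g'(s+t)\,ds,\qquad W_g=2\int r_g^2.$$

For $g(s)=\sqrt\lambda e^{-\lambda|s|}$ with $\lambda=\sqrt\theta/\sigma$, the two integrals equal $(1+\lambda|t|)e^{-\lambda|t|}$ and $\lambda^2(1-\lambda|t|)e^{-\lambda|t|}$. Hence $r_g(t)=2\theta e^{-\lambda|t|}$ and $W_g=8\theta^2/\lambda=V^*$.

By Young's inequality, $W_g$ is continuous under convergence of $g$ and $g'$ in $L^1\cap L^2$. Approximate the exponential kernels in this sense and use the compactness of $\Theta\times\Sigma$. For each $A$, this gives finitely many kernels $g_l\in C_c^\infty$ with $\int g_l^2=1$, and a continuous partition of unity $(w_l)$ on $\Theta\times\Sigma$, such that

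$$w_l(\theta,\sigma)>0\ \Longrightarrow\ W_{g_l}\le(1+e^{-A^2})V^*. \tag{C.1}$$

The numbers $\int|g_l|$ and $\gamma_{g_l}$ can be bounded independently of $A$. Without noise there is a single estimator (6.1), and we put $W_g=2\theta^2$.

All values $v=\theta+\sigma^2\gamma_{g_l}$ lie in the interior of a fixed compact interval $\mathcal V\subset(0,\infty)$. On $\mathcal V$,

$$F_A'(v)=\tfrac12Ef_A''(\sqrt v\,\xi)=1+O(e^{-cA^2}),\qquad E\big(f_A(\sqrt v\,\xi)-v\xi^2\big)^2=O(e^{-cA^2}). \tag{C.2}$$

Choose $A_0$ such that $F_A'\ge1/2$ on $\mathcal V$ for $A\ge A_0$. In (6.1), the argument of $F_A^{-1}$ is first projected onto $F_A(\mathcal V)$. Let $(\tilde\theta,\tilde\sigma)$ be the projection of $(T^{g_1},\hat\sigma)$ onto $\Theta\times\Sigma$, and define

$$T_{n,A}=\sum_lw_l(\tilde\theta,\tilde\sigma)\,T^{g_l}.$$

For the finitely many $n$ at which some kernel has no window inside the sample, set $T_{n,A}=\theta_-$.

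### C.2 The jumps and the noise level

Suppose that $\tau_\nu\le K$. Fubini's theorem gives

$$\int(x^2\wedge t^2)\,d\nu=2\int_0^t\tau_\nu(s)\,ds,\qquad \int_{t<|x|\le1}|x|\,d\nu\le K\big(1+\log(1/t)\big). \tag{C.3}$$

Along the sequence of parameters, the number of jumps larger than one is $O_P(1)$. The sum of squared increments of the rest of $X$ is also $O_P(1)$. Clip the vectors $\Delta Y$ and $\sigma_n\Delta\varepsilon$ at $\pm\log n$. Their Euclidean distance is then $O_P(\log n)$, and the second vector is unchanged with probability tending to one. Therefore, with noise,

$$\hat\sigma-\sigma_n=O_P(n^{-1/2}\log n)=o_P(N^{-1/2}). \tag{C.4}$$

Fix one kernel and write $Z_i=G_i+H_i$, where $G_i$ is the centered Gaussian part and

$$H_i=\sqrt N\int g_n(t)\,d(\mu_nt+J_t).$$

The step function $g_n$ is bounded by $C_A$, and its support has length at most $C_A/N$. For large $n$ it satisfies $\int|g_n|\le C/N$.

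Call a jump $(t,x)$ large if $|\sqrt Ng_n(t)x|>A$. In the absence of large jumps, $H_i$ is the compensated sum of the remaining contributions plus a constant. By (C.3) and $\nu_n(|x|>1)\le K$, this constant is $O(N^{-1/2}\log N)$. Bounding the probability of a large jump by the expected number of them, we get

$$\beta_n:=E(H_i^2\wedge A^2)\le\iint\big(Ng_n(t)^2x^2\wedge A^2\big)\,dt\,\nu_n(dx)+O(N^{-1}\log^2N).$$

The first identity in (C.3) bounds $\sqrt N\beta_n$ by the first term of the minimum in (6.2), up to $o(1)$. The inequality $y^2\wedge A^2\le A|y|$, applied for $|x|\le1$, bounds it by the second term, up to $o(1)$. In particular, $\beta_n=O(N^{-1/2})$.

Let $D_i=f_A(G_i+H_i)-f_A(G_i)$. The function $x\mapsto Ef_A(G_i+x)$ is even, is bounded by $CA^2$, and has second derivative bounded by $C$. Hence $|ED_i|\le C\beta_n$. Since $|f_A'|\le CA$, we also have $ED_i^2\le CA^2\beta_n\to0$. The $D_i$ are stationary with dependence range $O(n/N)$. Consequently,

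$$\sqrt N\operatorname{mean}_iD_i=\sqrt N\,ED_i+o_P(1), \tag{C.5}$$

and $\sqrt N\,ED_i$ satisfies the bound (6.2).

### C.3 The Gaussian part

We use the following case of the central limit theorem in [22]. Consider rows of $k_n\to\infty$ centered, uniformly bounded, $M$-dependent variables, with $M$ fixed. If the variance of the row sum divided by $\sqrt{k_n}$ converges, then this normalized sum converges to the centered normal law with the limiting variance.

With noise, Riemann sums give $\operatorname{Var}G_i=v_n+O(1/N)$, where $v_n=\theta_n+\sigma_n^2\gamma_g$. The covariance at lag $\lfloor tN\rfloor$ converges uniformly to $r_g(t)$. Group the $f_A(G_i)$ into block averages of length $\lceil N\rceil$. The theorem just quoted gives

$$\sqrt N\big(\operatorname{mean}_if_A(G_i)-F_A(v_n)\big)\xrightarrow{\mathcal L}\mathcal N(0,s(f_A)^2),$$

where

$$s(\phi)^2=\int\operatorname{Cov}\big(\phi(\mathsf G_0),\phi(\mathsf G_t)\big)\,dt$$

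and $\mathsf G$ is a centered stationary Gaussian process with covariance $r_g$. Cross-covariances between kernels converge in the same way. By the Cramér–Wold device, the convergence is joint over finitely many kernels and levels. The limiting covariances are continuous in $(\theta,\sigma)$.

The map $s$ is a seminorm, and $s(z^2)^2=W_g$. For even $\phi$, the Hermite expansion gives

$$|\operatorname{Cov}(\phi(\mathsf G_0),\phi(\mathsf G_t))|\le(r_g(t)/v)^2\operatorname{Var}\phi(\mathsf G_0).$$

Apply this to $\phi=f_A-z^2$ and use (C.2). After decreasing $c$, we obtain $s(f_A)^2\le(1+Ce^{-cA^2})W_g$. Without noise, the $G_i$ are independent and the same conclusions hold with $s(\phi)^2=\operatorname{Var}\phi(\sqrt\theta\,\xi)$.

The delta method, (C.4) and (C.5) now give the joint limit of the $T^{g_l}$, with biases satisfying (6.2). In particular, the $\sqrt N(T^{g_l}-\theta_n)$ are tight, so the weights may be replaced by $w_l(\theta,\sigma)$. Minkowski's inequality, (C.1) and (C.2) give the upper bound on $V_A$. The lower bound follows from Lemma A.1(ii) at $\nu=0$. ∎

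## Appendix D. Proof of Theorem 5.1

### D.1 Sufficiency

For (a) and (b), use $\Pi_n=\mathcal N(T_{n,A},V_A(\tilde\theta,\tilde\sigma)/N)$ with $A$ fixed and large, and apply Proposition 6.1.

For (c), replace $\omega(t)$ by $t+\sup_{s\le t}(\omega(s)\wedge1)$. Each parameter then belongs, for all large integers $k$, to

$$\mathcal K_k=\Theta\times\Sigma\times[-k,k]\times\{\nu:\tau_\nu\le k\omega\text{ on }(0,1]\}.$$

Let $d_{n,k}$ be the supremum over $\mathcal K_k$ of the Kolmogorov distance between the law of $\sqrt N(T_{n,k}-\theta)$ and $\mathcal N(0,V_k)$. Proposition 6.1, applied along subsequences, gives $d_{n,k}\to0$ for fixed $k\ge A_0$. Choose $k_n\to\infty$ so slowly that $d_{n,k_n}\to0$. Since $V_k\to V^*$, the estimator $T_{n,k_n}$ is asymptotically normal with variance $V^*$ on $\mathcal M$. The normal posterior centered at it, with a plug-in estimate of $V^*$, is efficient.

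### D.2 Perturbations obtained by thinning

For $j\ge0$, let $E_j=\{2^{-j-1}<|x|\le2^{-j}\}$ and $c_j(\nu)=2^{-j}\nu(E_j)$. Then

$$\tau_\nu(t)\le2^{-j}\nu(|x|>1)+\sum_{i\le j}2^{i-j}c_i(\nu),\qquad 2^{-j-1}\le t\le2^{-j}. \tag{D.1}$$

It therefore suffices to prove the three necessary conditions for $c_j(\nu)$ in place of $\tau_\nu(t)$.

For $s$ in the compact space $\mathcal S=[0,1]^{\mathbb N_0}$, put $\nu^s=\sum_js_j\,\nu|_{E_j}$. By (T), $\nu^s\in\mathcal M$ whenever $\nu\in\mathcal M$. The map $(\nu,s)\mapsto\nu^s$ is continuous for $\|\cdot\|$. Every nonempty open subset of $\mathcal S$ contains a finitely supported $s$. For all large $j$, it also contains every sequence obtained from $s$ by changing the $j$th coordinate.

Fix $\eta,a>0$, and suppose that $c_j(\nu)\ge\eta$. Let $n=n(j)$ be the largest integer with $\sqrt N\le a2^j$, and set

$$m_n=\frac\eta{c_j(\nu)}\,\nu|_{E_j}. \tag{D.2}$$

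For large $j$ we have $\sqrt N\ge a2^{j-1}$. Along any sequence of such $j\to\infty$, (D.2) is thus an $(a,2\eta/a)$-perturbation, even if $\nu$ changes with $j$. It satisfies

$$\eta a/8\le h_n\le\eta a,\qquad \chi=\exp\big(4C_0\eta^2a^4e^{C_0a^2}\big)-1. \tag{D.3}$$

### D.3 Necessity in (a) and (b)

Suppose that the posterior is rate-optimal on $\mathcal M$, and fix $\nu\in\mathcal M$. By dominated convergence, $U_n$ is tight under every $\mathbb P_{\nu^s}$. The sets

$$\{s:\mathbb P_{\nu^s}(|U_n|\le M)\ge3/4\text{ for all }n\},\qquad M=1,2,\dots,$$

are closed and cover $\mathcal S$. By Baire's theorem, one of them contains a nonempty open set $O$. Fix this $M$ and $O$.

For (a), suppose that $c_j(\nu)$ is unbounded. Put $\eta=24M/a$, so that $h_n\ge3M$, and choose $a$ so small that $\chi\le1/16$. Take a finitely supported $s\in O$, and let $j\to\infty$ through indices with $c_j(\nu)\ge\eta$. Eventually $\nu^s+m_n=\nu^{s'}$ for some $s'\in O$. Lemma A.3(i) then gives the contradiction

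$$\tfrac34\le\mathbb P_{\nu^s+m_n}(|U_n|\le M)\le\mathbb P_{\nu^s}(|U_n+h_n|\le M)+\tfrac14+o(1)\le\tfrac12+o(1).$$

For (b), assume the BvM property on $\mathcal M$, and suppose that $c_j(\nu)\ge\eta>0$ infinitely often. By (2.1), $U_n$ has a centered normal limit at each parameter. Hence the posterior is rate-optimal, and $\mathbb E_{\nu^s}\tanh U_n\to0$ for every $s$. With $\beta=\frac34\tanh'(M+1)$, we have

$$\mathbb E_{\nu^s}\tanh(U_n+h)\ge\mathbb E_{\nu^s}\tanh U_n+\beta h,\qquad s\in O,\ 0\le h\le1.$$

By (D.3), $\sqrt\chi=O(a^2)$ as $a\to0$. Choose $a$ such that $\eta a\le1$ and $\sqrt\chi\le4\delta$, where $\delta=\beta\eta a/64$. A second application of Baire's theorem gives a nonempty open set $O'\subset O$ and an $n_0$ such that $|\mathbb E_{\nu^s}\tanh U_n|\le\delta$ for $s\in O'$ and $n\ge n_0$. Take a finitely supported $s\in O'$ and the perturbation (D.2). Lemma A.3(i) gives

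$$\delta\ge\mathbb E_{\nu^s+m_n}\tanh U_n\ge-\delta+8\delta-4\delta-o(1),$$

which is impossible.

### D.4 Necessity in (c)

By (M), we can write $\mathcal M=\{\nu_p:p\in\mathcal P\}$, where $\mathcal P$ is Polish and $p\mapsto\nu_p$ is continuous. Call a subset of $\mathcal P$ *small* if there is a positive sequence $\omega_j\to0$ such that $c_j(\nu_p)=O(\omega_j)$ for each of its points. A countable union of small sets is small, as the sequence $\sum_k2^{-k}\omega^{(k)}/\|\omega^{(k)}\|_\infty$ shows. We must prove that $\mathcal P$ is small.

Suppose that it is not. We use a reduction familiar from Hurewicz-type theorems [19, §21]. Remove from $\mathcal P$ the union of all small open sets. This union is small, since $\mathcal P$ has a countable base. The remainder $\mathcal P_0$ is closed and nonempty, and none of its nonempty relatively open subsets is small.

Let the posterior be efficient on $\mathcal M$. The continuous functions $(p,s)\mapsto\mathbb P_{\nu_p^s}(U_n\le0)$ converge pointwise to $1/2$ on $\mathcal P_0\times\mathcal S$. By Baire's theorem, there are nonempty open sets $O_1\subset\mathcal P_0$ and $O_2\subset\mathcal S$, and an $n_0$, such that

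$$\mathbb P_{\nu_p^s}(U_n\le0)\ge1/3,\qquad (p,s)\in O_1\times O_2,\ n\ge n_0. \tag{D.4}$$

Fix $p_*\in O_1$ and a finitely supported $s\in O_2$, and put $\nu_*=\nu_{p_*}^s\in\mathcal M$. Only finitely many $E_j$ are involved in $\nu_p^s$. We may therefore shrink $O_1$ around $p_*$ so that

$$(1+\theta_-^{-1/2})\,|\nu_p^s-\nu_*|(\mathbb R)\le1/12,\qquad p\in O_1.$$

The shrunken set $O_1$ is not small, so $\sup_{p\in O_1}c_j(\nu_p)$ does not tend to zero. Hence there are $\eta>0$, infinitely many $j$, and points $p_j\in O_1$ with $c_j(\nu_{p_j})\ge\eta$. Form (D.2) from $\nu_{p_j}$, with $a$ so large that $h=\eta a/8$ satisfies $48\bar V/h^2\le1/12$. Now (D.4), Lemma A.4(ii) and Lemma A.3(ii) give

$$\tfrac13\le\mathbb P_{\nu_{p_j}^s+m_n}(U_n\le0)\le\mathbb P_{\nu_*+m_n}(U_n\le0)+\tfrac1{12}\le\tfrac16+o(1).$$

This contradiction completes the proof. ∎

### D.5 Proof of Corollary 5.2

The class satisfies (T). It is Borel, because $\nu\mapsto\int_{|x|\le1}w(|x|)\,d\nu$ is lower semicontinuous. If $w(t)/t\to\infty$, take $\omega(t)=t+t/w(t)$.

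Otherwise, $w(t_k)\le Ct_k$ along some sequence $t_k\downarrow0$. Given any positive $\omega$ tending to zero, pass to a subsequence with $\sum_k\omega(t_k/2)^{1/2}<\infty$. For each $k$, spread the mass $\omega(t_k/2)^{1/2}/t_k$ uniformly over $(t_k/2,t_k)$. The sum $\nu$ of these measures belongs to the class, and $\tau_\nu(t_k/2)\ge\omega(t_k/2)^{1/2}/2$. Hence $\tau_\nu\ne O(\omega)$, and Theorem 5.1(c) applies. ∎

## Appendix E. Proof of Theorem 6.2

*Lower bound.* Let $e(T)\le\epsilon$, and put $a^2=(2C_0)^{-1}\log\log(1/\epsilon)$. Let $m_n$ be uniform on $[-aN^{-1/2},aN^{-1/2}]$ with mass $\sqrt N/a$. Then $\int|x|\,dm_n=1/2$, $\Lambda=1/a$ and $h_n=a/3$. For small $\epsilon$, we have $h_n\ge12$, $\epsilon\le1/16$ and

$$\chi\le\exp\big(C_0a^4\sqrt{\log(1/\epsilon)}\big)\le\epsilon^{-1/2}.$$

Lemma A.3(iii) with $\nu=0$ gives, again for small $\epsilon$,

$$\limsup\mathbb P_{m_n}(U_n\le a/6)\le\bar V^{1/2}\epsilon^{1/4}+144\bar V/a^2\le1/2.$$

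Hence $B(T)\ge a/6$.

*Upper bound.* We use a limited translation rule, as in [5, 10]. For $A'\ge A\ge A_0$, let $T_n$ be the point of

$$[T_{n,A}-N^{-1/2},\ T_{n,A}+N^{-1/2}]$$

closest to $T_{n,A'}$. On the ball that defines $B(T)$, we have $\tau_\nu\le1$. Proposition 6.1, applied along subsequences, gives $B(T)\le CA$, with $C$ independent of $A$ and $A'$.

At $\mu=0$ and $\nu=0$, the normalized errors of $T_{n,A}$ and $T_{n,A'}$ converge to a centered Gaussian pair $(\xi,\xi')$. Lemma A.1(ii), applied to the average of the two estimators, gives $\operatorname{Var}((\xi+\xi')/2)\ge V^*$. Therefore

$$s^2:=\operatorname{Var}(\xi-\xi')\le2V_A+2V_{A'}-4V^*\le Ce^{-cA^2}.$$

The limit of $\sqrt N(T_n-\theta)$ is $\xi'+R$, where $|R|=(|\xi-\xi'|-1)_+$. A shift in the Gaussian integral gives $ER^2\le s^2e^{-1/(2s^2)}$. By Minkowski's inequality, for some $c'>0$,

$$e(T)\le Ce^{-cA'^2}+C\exp\big(-c'e^{cA^2}\big).$$

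Take $A$ to be a sufficiently large multiple of $\sqrt{\log\log(1/\epsilon)}$, and then take $A'$ large. Both terms are then at most $\epsilon/2$. ∎
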